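# Online Query Pricing with an Unknown Time Discount and Non-degenerate Noise: The Regret Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data broker prices a sequence of $T$ queries and sees only whether each buyer pays. Fu et al. modeled the valuation of a query with features $\mathbf x_t\in\mathbb R^n$ on aging data as $d(t)(\mathbf x_t^\top\boldsymbol\theta^*+\delta_t)$, and analyzed the case without noise. This paper treats the noisy model when the market value $\boldsymbol\theta^*$, the non-increasing discount $d$, and the noise distribution are all unknown. We assume that the features and the discount are fixed in advance, that valuations are bounded and non-negative, and that the noise is i.i.d. and centered, with variance at least a known constant $\sigma^2>0$. No smoothness is required of the discount or the noise distribution. We give a polynomial-time mechanism, Relay, with regret $\tilde O((nT)^{2/3}+n^3)$ against a broker who knows all three unknowns. The exponent $2/3$ is optimal even without discounting, so an unknown common discount does not raise it. In contrast, if buyers may follow many different non-increasing curves, every mechanism has worst-case regret $\Omega(T^{3/4})$.**

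***Index Terms*—data pricing, online pricing, time-discounting valuations, unknown demand, minimax regret**

## I. Introduction

Data markets sell answers to queries, and the data behind those answers age. Consider a broker who holds a snapshot of rental listings. One buyer asks for a single city, and the next asks for a few attributes of the whole table. Two buyers with the same query value it differently, and both will value it less next month. The broker quotes a price and learns only whether the buyer paid.

Fu et al. [1] described this market by the valuation $d(t)(\mathbf x_t^\top\boldsymbol\theta^*+\delta_t)$, with an unknown non-increasing discount $d$. For the noiseless case, they gave a regret bound with leading terms $T/K+K^3\sqrt{T\ln T}$. This is about $T^{7/8}$ for the best discretization parameter $K$. They examined noise only by simulation.

The underlying question is *how much revenue the broker loses by not knowing the discount*. Without discounting, an unknown noise distribution already forces regret of order $T^{2/3}$ [2]. Two obstacles suggest that an unknown discount should raise this exponent.

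The first is the cost of tracking. Following $d$ to accuracy $\xi$ with random prices takes about $\xi^{-2}$ rounds for each of $1/\xi$ drops, and each such round loses a constant. Balancing $\xi^{-3}$ against $\xi T$ gives $T^{3/4}$. To do better, the broker must read the discount from prices that are already nearly optimal.

The second is circularity. A nearly optimal price reveals the discount only where the demand curve is known, and the demand curve can be measured only while the discount is known. Different queries use different parts of the curve, at times the broker does not choose. Extending the known part one step at a time accumulates error over $1/\xi$ steps.

This paper overcomes both obstacles. Its contributions are as follows.

- We give a polynomial-time mechanism, Relay, with regret $\tilde O((nT)^{2/3}+n^3)$ (Theorem 1). It allows any features and any non-increasing discount fixed in advance. It requires bounded non-negative valuations and centered i.i.d. noise with a known positive lower bound on the variance. The noise may have atoms.
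- We break the circularity with a hierarchy of reference prices of logarithmic depth. Each level is calibrated against the previous one, adds only $O(\xi)$ error, and costs $\tilde O(\xi^{-2})$ regret.
- We show that monotone decay alone does not give this rate. If buyers may follow many different non-increasing curves, the worst-case regret is $\Omega(T^{3/4})$, even for one repeated query (Theorem 2).

Section II reviews related work, and Section III states the problem. Section IV outlines Relay, Section V specifies it, and Section VI analyzes it. Section VII gives lower bounds, and Section VIII concludes.

## II. Related Work

Work on *pricing with time-discounting valuations* includes [3], [4], which consider a single kind of item and study competitive ratios. Fu et al. [1] added query features, building on ellipsoid pricing [5], [6].

Work on *feature-based pricing with an unknown noise distribution* has mainly considered stationary markets. Xu and Wang [7] obtained $\tilde O(T^{3/4})$ for arbitrary bounded noise. Tullii et al. [8] obtained $\tilde O((nT)^{2/3})$ for a Lipschitz distribution function, even with adaptively chosen features. Xu and Wang [9] obtained $\tilde O(T^{2/3})$ with atoms, for i.i.d. well-conditioned features. An $\mathcal L$-Lipschitz distribution function has variance at least $1/(12\mathcal L^2)$, so our variance condition is weaker than the Lipschitz condition.

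Work on *drifting valuations* covers the noiseless case [10], [11]. In particular, Feng and Rezaeimoghadam [11] obtain $\tilde O(n^2+n^{3/2}\sqrt{TV})$ when the parameter has total variation $V$. Noisy models with features have been treated with a known noise distribution [12], [13] or generalized linear demand [14]. To our knowledge, no earlier result gives the optimal exponent with features, an unknown noise distribution, and an unknown discount together.

Several of our *tools* are borrowed. Uniform prices are used to estimate mean valuations in [15], [8], and demand estimates are shared across features in [8]. Price markdowns, and charging the cost of atoms to their total mass, appear in [9]. Learners that may abstain come from [16], and layering learners to preserve independence comes from [17]. Hierarchical refinement and chaining are familiar in bandit problems [18], [19]. The new ingredient is the calibration of these levels against one another under a moving, unobserved scale.

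## III. Problem Formulation

**Online data marketplace.** In round $t=1,\dots,T$, the broker sees the features $\mathbf x_t\in\mathbb R^n$ of a query and posts a price $p_t\ge0$. It observes $f_t=\mathbb 1\{p_t\le v_t\}$, where $v_t$ is the buyer's private valuation, and earns $p_tf_t$.

*Definition 1:* (**The noisy query valuation model**). Write $d_t=d(t)$ and $u_t=\mathbf x_t^\top\boldsymbol\theta^*$. The valuation is
$$v_t=d_t\,(u_t+\delta_t),\tag{1}$$
subject to three assumptions.

- **(A1)** The features and the discount are fixed before trading starts. They satisfy $\|\mathbf x_t\|_2\le1$ and $1\ge d_1\ge\dots\ge d_T\ge0$. Also $\|\boldsymbol\theta^*\|_2\le B$.
- **(A2)** The $\delta_t$ are i.i.d. with mean zero, and $u_t+\delta_t\in[0,1]$ almost surely.
- **(A3)** $\operatorname{Var}(\delta_t)\ge\sigma^2>0$.

With noise, even a broker who knows the model generally cannot collect $\sum_t v_t$. We therefore compare with that broker's expected revenue.

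*Definition 2:* (**The cumulative regret**). Let $\pi_t=\max_{p\ge0}p\Pr(u_t+\delta_t\ge p)$. The regret of round $t$ is $d_t\pi_t-p_tf_t$, and
$$R(T)=\mathbb E\sum_{t=1}^T(d_t\pi_t-p_tf_t).\tag{2}$$

*Definition 3:* (**Problem statement**). The broker knows $T$, $B\ge1$ and $\sigma$. It must minimize $R(T)$ without knowing $\boldsymbol\theta^*$, $d$, or the noise distribution.

**Notation.** Let $\Lambda=\lceil\log_2T\rceil$, and let $c$ be the largest power of two with $c\le\sigma^4/4$. Constants in $O(\cdot)$ may be polynomial in $1/\sigma$. The notation $\tilde O(\cdot)$ also hides powers of $\ln(BT)$. Since $u_t+\delta_t\in[0,1]$,
$$u_t\ge\sigma^2,\qquad \Pr(u_t+\delta_t\ge p)\ge u_t-p\ \ (p\ge 0),\qquad \pi_t\ge u_t^2/4\ge c.\tag{3}$$

## IV. Solution Overview

Relay is built from *pricers*. A pricer has an accuracy $\xi$ and may *abstain* on a round. For fixed $n$, it abstains on $\tilde O(\xi^{-3})$ rounds. On the others it loses $\tilde O(\xi)$ per round, plus $\tilde O(\xi^{-2})$ in total. A round on which it abstains goes to the pricer of accuracy $2\xi$, so abstentions also cost only $\tilde O(\xi^{-2})$.

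Inside a pricer, the *mean value estimation* module learns $u_t$. It uses the spread of the noise as a fixed unit, which separates $u_t$ from $d_t$.

The *demand calibration* modules form levels of widths $W=1,\frac12,\frac14,\dots$. Each level supplies the next with *landmarks*. A landmark is a point of the demand curve where revenue is nearly optimal and demand falls measurably. The next level uses landmarks to test guesses of the discount at cost $O(W)$ per round. A level measures $\tilde O(1/W)$ points with $\tilde O(\xi^{-2})$ samples each, so its cost is $\tilde O(\xi^{-2})$.

A measurement is kept only if an earlier upper bound on the discount and a later lower bound nearly agree. Monotonicity then determines the discount in between. Drops in the discount can spoil $O(1/\xi)$ stretches of time. A level experiments on each stretch with probability $\xi/W$, so it pays for only $O(1/W)$ spoiled ones.

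Finally, a *selling* module posts the landmarks of the last level.

## V. Online Query Pricing Mechanism

Call an instance *normalized* if $\operatorname{Var}(\delta_t)=\sigma^2$ and $d_t\in[c,1]$ throughout. Sections V-A to V-C concern one pricer on a normalized instance with at most $T$ rounds. Section V-D removes the normalization.

The parameters of the pricer with accuracy $\xi$ are
$$\begin{gathered}m=\lceil400\Lambda/\xi^2\rceil,\quad h=2^{11}\xi/c^2,\quad \omega=c/(16\Lambda),\quad \bar\varepsilon=16\Lambda h/c,\\ W_\ell=2^{1-\ell},\quad \Delta_\ell=cW_\ell/256,\quad \varepsilon_\ell=32\ell h/c\qquad(\ell\ge1).\end{gathered}\tag{4}$$
Let $\xi_0$ be the largest power of two for which $5\bar\varepsilon\le\Delta_1$, so that $1/\xi_0=O(\Lambda)$. We use only powers of two $\xi\in[T^{-1/3},\xi_0]$. Let $L$ be the last level with $\Delta_L\ge5\bar\varepsilon$. These choices give
$$L+1\le\Lambda/2,\quad \varepsilon_{L+1}\le\bar\varepsilon,\quad h+2\xi\le\omega,\quad \xi\le h\le\Delta_L,\quad W_L=O(\Lambda\xi).\tag{5}$$

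All learning modules share one schedule. A module either *forwards* a round to the next module or *retains* it. It groups its retained rounds into consecutive *blocks* of fixed length, and tosses a coin at the start of each block. On heads, the block is a *session*, in which the module may post prices. On tails, it abstains throughout the block. Its rule for retaining rounds changes only at the end of a block.

### A. Mean Value Estimation

Let $\rho=\xi/C_0$, where $C_0=O(1)$ is sufficiently large. Set
$$\lambda=(\rho/B)^2,\qquad J=\lceil n\log_2(1+T/\lambda)\rceil,\qquad M=\lceil J\Lambda/\rho^2+\sqrt J\,n\Lambda/\rho\rceil .$$

An *estimator* starts with $\mathbf V=\lambda\mathbf I$ and $\mathbf b=\mathbf 0$. If $\mathbf x_t^\top\mathbf V^{-1}\mathbf x_t\le1$, it forwards the round with the answer $\mathbf x_t^\top\mathbf V^{-1}\mathbf b$. Otherwise it retains the round. Its blocks have length $M$, and its coin has bias $\rho$.

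In a session, it posts independent uniform prices on $[0,1]$. Let $\mathbf f\in\mathbb R^M$ be the feedback, and let $\Pi$ be the orthogonal projection onto the column space of the session's $M\times n$ feature matrix. At the end of the session, the estimator computes
$$\hat S=\frac1M\sum_t2p_tf_t-\frac1M\|\Pi\mathbf f\|_2^2 .\tag{6}$$
It takes the $\hat\alpha\in[c,1]$ whose square is closest to $\hat S/\sigma^2$. It then adds $\frac1M\sum_t\mathbf x_t\mathbf x_t^\top$ to $\mathbf V$ and $\frac1M\sum_t\mathbf x_tf_t/\hat\alpha$ to $\mathbf b$.

The module consists of $30\Lambda+1$ estimators in series. If all of them forward a round, $\hat u_t$ is the median of their answers, clipped to $[0,1]$.

The round then enters the *bucket* $\bar u=\omega\lfloor\hat u_t/\omega\rfloor$, with remainder $k_t=\hat u_t-\bar u\in[0,\omega)$. Each bucket has its own copy of all the remaining modules. Within a bucket, let $G(z)=\Pr(\bar u+\delta_1\ge z)$. Rearranging (1) shows that the price $D(z+k_t)$ sells with probability
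$$G\big(z+(D/d_t-1)(z+k_t)+\hat u_t-u_t\big).\tag{7}$$

### B. Discount Testing

A *gauge* for round $t$ turns a guess $D\in(0,1]$ of the discount into a price $p_t$ and a *shortfall* $s_t$. There are two kinds.

- The *root gauge* posts a uniform price on $[0,1]$ and sets $s_t=D(\hat u_t-\xi)-f_t$.
- The gauge of a *landmark* $(z_1,q)$ posts $Dr_t$, where $r_t=z_1-2\xi+k_t$, and sets $s_t=r_t(q-f_t)$.

The procedure $\mathrm{Test}(D)$ applies the gauges of up to $m$ successive rounds with guess $D$. It stops and *fails* as soon as the sum of the shortfalls exceeds $\xi m$. Otherwise it *passes* after $m$ rounds. Different rounds of one test may have different gauges.

### C. Demand Calibration

Level $\ell\le L$ has the *nodes* $Z_\ell=\{c/4+i\Delta_\ell:\ i=0,\dots,1/\Delta_\ell-1\}$. The children of $z\in Z_\ell$ are $z$ and $z+\Delta_{\ell+1}$.

A round arrives at level $\ell$ with a gauge, a set $A_t\subseteq Z_\ell$ of *active* nodes, and a *reference rate* $a(z)\in[0,1]$ for each active node. At level 1, these are the root gauge, $A_t=Z_1$, and $a\equiv0$.

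**The work of a node.** A node $z_0$ measures a few points, called *probes*, one at a time. A probe $z$ is complete when it has at least $m$ *committed* samples, as defined below. Then $\hat G(z)$ is the average of the first $m$ of them. Each node keeps its own samples.

The first two probes are $z_0$ and $z_0+W_\ell$. Define the line
$$\phi(z)=\hat G(z_0)-\tfrac{c}{64}(z-z_0).$$
If $\hat G(z_0+W_\ell)\ge\phi(z_0+W_\ell)$, the node is *finished* without a landmark. Otherwise it bisects $[z_0,z_0+W_\ell]$ by probing midpoints. It keeps $\hat G\ge\phi$ at the left end and $\hat G<\phi$ at the right end. When the interval has the form $[z_1,z_1+h]$, the node is finished with the landmark $(z_1,q)$, where $q=\phi(z_1)-\xi$. A node has at most $\Lambda$ probes. The bisection does not need $\hat G$ to be monotone.

**Forwarded rounds.** Suppose all active nodes are finished. The *score* of a measured point $z$ is $(z+k_t)\hat G(z)$. The active node with the highest score is the *leader*. Active nodes scoring within $13\Delta_\ell$ of the leader *survive*.

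The round is forwarded with the gauge of the leader's landmark. Its new active nodes are the children of the survivors, and each child's reference rate is its parent's $\hat G$. If the leader has no landmark, the module abstains. Lemma 5 excludes this case with high probability.

**Retained rounds.** A round with an unfinished active node is retained. It is assigned to the smallest such node $z_0$ and to that node's current probe $z$. With $I=\lceil\bar\varepsilon/\xi\rceil+3=O(\Lambda)$, blocks have length $(\Lambda+2I)m$. The coin has bias $\xi/W_\ell$. The level keeps an upper estimate $\hat d$ of the discount, initially 1.

A *batch* posts $\hat d\,(z+k_t)$ for $m$ rounds, and each $f_t$ is a sample for that round's probe. The batch is *cut* short as soon as
$$\sum_t(z+k_t)\big(a(z_0)-f_t\big)>2W_\ell m,$$
where $z$ and $z_0$ vary with the round. A session runs Algorithm 1.

```
Algorithm 1: A session of level ℓ
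1  for g = W_ℓ, W_ℓ/2, ..., ξ do
2      if Test(d̂·exp(−g)) fails then d̂ ← d̂·exp(−g)
3  repeat at most I times
4      run a batch
5      if Test(d̂·exp(−ξ)) passes then commit this batch and stop
6      discard this batch;  d̂ ← d̂·exp(−ξ)
```

Each test and each batch occupies its own slot of $m$ rounds in the block. The module abstains on unused rounds. Committed samples are credited to their probes at the end of the block.

### D. The Complete Mechanism

Rounds forwarded by level $L$ reach the *selling module*, which keeps its own $\hat d$, initially 1. It runs $\mathrm{Test}(\hat de^{-\xi})$ repeatedly and sets $\hat d\leftarrow\hat de^{-\xi}$ after each failure. This completes the pricer.

Let $\xi_*$ be the smallest power of two that is at least $(n^2/T)^{1/3}$. Algorithm 2 combines the pricers.

```
Algorithm 2: One round of a normalized instance
1  for ξ = ξ_*, 2ξ_*, ..., while ξ ≤ ξ_0 do
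2      send the round through the pricer of accuracy ξ:
           its estimators, levels 1, ..., L, and selling module
3      if one of these modules posts a price then return
4  post the price 0
```

For a general instance, let $\sigma_0^2$ be the true noise variance. Multiplying $\boldsymbol\theta^*$ and the noise by $\sigma/\sigma_0$, and dividing $d$ by the same factor, changes no valuation. We may therefore assume that the variance is $\sigma^2$ and $d_t\le1/\sigma$.

Relay keeps a scale $\bar D$, initially $1/\sigma$. Every $\lceil\sqrt T\rceil$-th round is a *check*, priced at $\sigma^2\bar D/4$. On the other rounds, Relay runs Algorithm 2 with all prices multiplied by $\bar D$. After $\lceil10\Lambda/\sigma^2\rceil$ consecutive checks without a sale, it halves $\bar D$ and starts a new *phase*, resetting this count and all modules. Once $\bar D<1/T$, it posts 0 for the remaining rounds.

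A round takes $\tilde O(n^2+T^{1/3})$ arithmetic operations, apart from a least-squares computation at the end of each estimator session.

## VI. Theoretical Analysis

We use three conventions.

**Fixed inputs.** Give each module, each estimator, and the checks a private independent copy of the noise sequence. Only one of them prices any round, and it is selected before that round's noise is used. The law of the process is therefore unchanged. No module influences an earlier one. We analyze each module conditionally on all randomness of the earlier ones, which makes its input a fixed sequence.

**Coins.** With a fixed input, the rounds of a block are determined before its coin is tossed. Hence, for any non-negative quantity $Y$ determined by the rounds of a block,
$$\mathbb E\sum_{\text{sessions}}Y=(\text{coin bias})\cdot\mathbb E\sum_{\text{blocks}}Y.\tag{8}$$

**Concentration.** Consider at most $m$ adapted variables in $[-4,4]$. By the maximal Azuma–Hoeffding inequality, all their partial sums differ from the corresponding sums of conditional means by less than $\xi m$, except with probability $2e^{-\xi^2m/32}\le2T^{-12}$. We apply this to every test, batch, and probe.

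"With high probability" (w.h.p.) means with probability $1-\tilde O(T^{-4})$. There are $\tilde O(1)$ modules, and a round has regret at most 1. Exceptional events thus contribute $\tilde O(1)$ to the bounds below, and we omit them.

Until Theorem 1, the instance is normalized and $n\le T$. Write
$$H(\xi)=n^2\xi^{-2}+n^{5/2}\xi^{-1}.$$

### A. Analysis of Mean Value Estimation

*Lemma 1:* W.h.p., every round forwarded by the module has $|\hat u_t-u_t|\le\xi$. The module prices $\tilde O(H(\xi))$ rounds and abstains on $\tilde O(H(\xi)/\xi)$ rounds in expectation.

*Proof.* Consider one estimator. Every round of a session has $\mathbf x_t^\top\mathbf V^{-1}\mathbf x_t>1$. So the matrix $\Sigma=\frac1M\sum_t\mathbf x_t\mathbf x_t^\top$ of a completed session satisfies
$$\det(\mathbf V+\Sigma)\ge(1+\operatorname{tr}\mathbf V^{-1}\Sigma)\det\mathbf V>2\det\mathbf V.$$
Since $\lambda^n\le\det\mathbf V\le(\lambda+T)^n$, at most $J$ sessions are completed. The estimator therefore prices at most $M(J+1)=\tilde O(H(\xi))$ rounds. By (8), it retains at most $M(J+1)/\rho$ rounds in expectation.

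Let $\alpha_j$ be the discount in the first round of session $j$, and let $\eta_j$ be its drop during that session. Blocks occupy disjoint time intervals, so (8) gives $\mathbb E\sum_j\eta_j\le\rho$. Thus $\sum_j\eta_j\le10\rho$ with probability at least $0.9$. The rounds of the sessions depend only on features and coins. Condition on coins for which this inequality holds.

In session $j$, uniform prices give
$$\mathbb Ef_t=\mu_t:=d_tu_t,\qquad \mathbb E[2p_tf_t]=\mathbb Ev_t^2=\mu_t^2+\sigma^2d_t^2 .$$
The vector $(\alpha_ju_t)_t$ lies in the range of $\Pi$, so $0\le\|\boldsymbol\mu\|^2-\|\Pi\boldsymbol\mu\|^2\le M\eta_j^2$.

The entries of $\boldsymbol\nu=\mathbf f-\boldsymbol\mu$ are independent and centered. By Hoeffding's inequality, $|\langle\mathbf e,\boldsymbol\nu\rangle|\le3\sqrt\Lambda$ for any fixed unit vector $\mathbf e$, except with probability $2T^{-18}$. Hence, w.h.p.,
$$|\langle\Pi\boldsymbol\mu,\boldsymbol\nu\rangle|\le3\sqrt{M\Lambda},\qquad\|\Pi\boldsymbol\nu\|^2\le9n\Lambda.$$
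Likewise, $\sum_t2p_tf_t$ is within $6\sqrt{M\Lambda}$ of its mean. Expanding (6) gives
$$|\hat S_j-\sigma^2\alpha_j^2|=O(e_j),\qquad e_j:=\eta_j+\sqrt{\Lambda/M}+n\Lambda/M .$$
As $\alpha_j,\hat\alpha_j\in[c,1]$, also $|\hat\alpha_j-\alpha_j|=O(e_j)$. It follows that
$$f_t/\hat\alpha_j=u_t+\nu_t/\alpha_j+\beta_t,\qquad|\beta_t|=O(e_j).$$

Summing over the rounds of the completed sessions,
$$\mathbf b-\mathbf V\boldsymbol\theta^*=-\lambda\boldsymbol\theta^*+\frac1M\sum_{j,t}\frac{\mathbf x_t\nu_t}{\alpha_j}+\frac1M\sum_{j,t}\mathbf x_t\beta_t .$$
We bound the three terms in the norm $\|\mathbf V^{-1/2}\cdot\|_2$, using $\frac1M\sum\mathbf x_t\mathbf x_t^\top\preceq\mathbf V$.

- The first is at most $\sqrt\lambda B=\rho$.
- After multiplication by $\mathbf V^{-1/2}$, each coordinate of the second is a linear form in the $\nu_t$ with coefficient norm at most $1/(c\sqrt M)$. So w.h.p. its norm is $O(\sqrt{n\Lambda/M})=O(\rho)$.
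- The third is at most $(\frac1M\sum\beta_t^2)^{1/2}=O\big(\sum_j\eta_j+\sqrt{J\Lambda/M}+\sqrt J\,n\Lambda/M\big)=O(\rho)$.

By Cauchy–Schwarz, every answer has error $O(\rho)$. This is at most $\xi$ when $C_0$ is large enough.

Thus, conditionally on the earlier estimators, each estimator has all its answers accurate with probability at least $0.8$. By Azuma's inequality, a majority have this property except with probability $e^{-0.18\cdot30\Lambda}\le T^{-5}$. Then every median is accurate. □

### B. Analysis of Discount Testing

Fix a bucket and assume $|\hat u_t-u_t|\le\xi$ from now on.

*Definition 4:* (**Level-$\ell$ gauge**). A gauge for round $t$ has level $\ell$ if $|s_t|\le4$ and the following hold for every guess $D\in(0,1]$.

- **(G1)** If $D\le d_t$, then $\mathbb Es_t\le0$.
- **(G2)** If $D\ge(1+\varepsilon_\ell)d_t$, then $\mathbb Es_t\ge2\xi$.
- **(G3)** Always, $p_tf_t\ge D(\pi_t-2W_\ell-s_t)$.

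The root gauge has level 1. Indeed, $\mathbb Es_t=D(\hat u_t-\xi)-d_tu_t$ lies between $(D-d_t)u_t-2\xi$ and $(D-d_t)u_t$. This gives (G1), and it gives (G2) because $\varepsilon_1c^2\ge4\xi$. The right side of (G3) is at most 0, since $\pi_t\le1$, $W_1=1$, and $s_t\ge-1$.

*Lemma 2:* W.h.p., every run of $\mathrm{Test}(D)$ with level-$\ell$ gauges has these properties.

1. If it fails, then $D>d_t$ in its last round and in all later rounds.
2. If it passes, then $D<(1+\varepsilon_\ell)d_t$ in its first round and in all earlier rounds.
3. If it lasts $N$ rounds, in which $d_t\le De^g\le1$ for some $g\ge0$, then its regret is at most $(g+2W_\ell)N+\xi m+4$.

*Proof.* If $D\le d_t$ in the last round, the same holds in all earlier rounds. By (G1) and concentration, the sum of shortfalls then stays below $\xi m$. This proves 1.

If $D\ge(1+\varepsilon_\ell)d_t$ in the first round, the same holds in all later rounds. By (G2), the sum then exceeds $\xi m$ by round $m$. This proves 2.

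For 3, we have $d_t-D\le g$. By (G3), a round has regret at most $g+2W_\ell+Ds_t$. The stopping rule gives $\sum_ts_t\le\xi m+4$. □

Every estimate $\hat d$ starts at 1 and is lowered only to a guess that has failed. Part 1 therefore gives the invariant $\hat d\ge d_t\ge c$.

### C. Analysis of Demand Calibration

Choose $z_t^*$ with $\pi_t=(z_t^*+u_t-\bar u)\,G(z_t^*)$. By (3), the price $z_t^*+u_t-\bar u$ lies in $[c,1]$. Hence $z_t^*-\Delta_L\in[c/4,1]$.

The *target* of round $t$ at level $\ell$ is the node $z\in Z_\ell$ with $z\le z_t^*-\Delta_L<z+\Delta_\ell$. The target at level $\ell+1$ is a child of the target at level $\ell$.

*Definition 5:* (**Valid input**). The input to level $\ell$ is valid if, in every round, the gauge has level $\ell$, the target is active, and every active node $z_0$ satisfies
$$(z_0+k_t)\,a(z_0)\ge\pi_t-2W_\ell,\qquad a(z_0)\le G(z_0-2\Delta_\ell)+\xi.\tag{9}$$

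The input to level 1 is valid. Lemmas 3–5 concern a level $\ell\le L$ with valid input. We write $W=W_\ell$ and $\Delta=\Delta_\ell$. Every probe satisfies $z\ge c/4$ and $z+\omega\le4$. Put
$$z^+=z+(\varepsilon_\ell+4\xi)(z+\omega)+\xi,\qquad\text{so that}\qquad z^+\le z+5\bar\varepsilon\le z+\Delta_L .$$

*Lemma 3:* (**Accuracy of probes**). W.h.p., every committed sample of a probe $z$ has sale probability in $[G(z^+),G(z-\xi)]$, and every complete probe satisfies
$$G(z^+)-\xi\le\hat G(z)\le G(z-\xi)+\xi.\tag{10}$$

*Proof.* A committed batch is followed by a passed test at $\hat de^{-\xi}$. By Lemma 2, each round of that batch has
$$0\le\hat d/d_t-1\le e^\xi(1+\varepsilon_\ell)-1\le\varepsilon_\ell+4\xi.$$
The first claim follows from (7).

It remains to check that committing introduces no selection bias. The rounds of a block, their probes, and their slots are fixed before the block starts. The tests of a session do not depend on the feedback of its batches. We may therefore reveal the feedback of all its tests first, and then reveal the feedback of its batches in time order.

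In this order, both the price of a round and whether it gives a committed sample to a given probe are known before its feedback is revealed. The first $m$ committed samples of a probe, minus their sale probabilities, are therefore martingale differences. Concentration gives (10). □

*Lemma 4:* (**Cost of a level**). In expectation, the level retains $\tilde O(\xi^{-3})$ rounds and has regret $\tilde O(\xi^{-2})$ on the rounds it prices.

*Proof.* *Cost of one session.* By Lemma 2, each test has regret at most $4Wm+4$. In a batch, $\hat d\ge d_t$ and $z\ge z_0$. So (9) gives
$$d_t\pi_t-\hat d(z+k_t)f_t\le2W+\hat d\,(z+k_t)\big(a(z_0)-f_t\big).$$
By the cutting rule, a batch also has regret at most $4Wm+4$. A session thus costs $O(\Lambda Wm)$.

*Number of committed batches.* A block commits at most one batch, so a probe receives fewer than $2m$ committed samples. A node therefore receives at most $2m\Lambda$. There are $1/\Delta$ nodes, so at most $2\Lambda/\Delta=O(\Lambda/W)$ uncut batches are committed.

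In a cut batch, concentration shows that the conditional means of the terms $(z+k_t)(a(z_0)-f_t)$ add up to more than $Wm$. For a committed sample of node $z_0$, Lemma 3 and (9) bound this conditional mean by
$$\psi(z_0):=4\big(G(z_0-2\Delta)-G(z_0+W+\Delta)+\xi\big)\ge0 .$$
Each real number lies in at most $W/\Delta+3$ of the intervals $[z_0-2\Delta,\,z_0+W+\Delta)$. Hence
$$\sum_{z_0\in Z_\ell}\psi(z_0)\le4(W/\Delta+3+\xi/\Delta)=O(1).$$
Summed over all committed samples, these non-negative bounds total $O(m\Lambda)$. So only $O(\Lambda/W)$ cut batches are committed.

*Progress.* Call a block *calm* if it is complete and $\ln d_t$ falls by at most $\xi$ between its first and last rounds. We claim that a calm session either fails its first test or commits a batch.

Suppose the first test passes. By induction on the loop in lines 1–2, after the step with gap $g$, some test at the current value of $\hat de^{-g}$ has passed in this session. Let $D_0$ be the value of $\hat d$ after that loop. A test at $D_0e^{-\xi}$ has then passed. By Lemma 2 and calmness,
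$$\ln d_t>\ln D_0-2\xi-\bar\varepsilon$$
throughout the block. If all $I$ remaining tests failed, Lemma 2 would give $\ln d_t<\ln D_0-I\xi$ in the last of them. This is a contradiction, and the claim follows.

*Counting.* A failed first test multiplies $\hat d\ge c$ by $e^{-W}$, so it occurs $O(1/W)$ times. There are therefore $O(\Lambda/W)$ calm sessions. By (8), the expected number of calm blocks is $O(\Lambda/\xi)$. At most $1+\ln(1/c)/\xi$ blocks are not calm.

In expectation there are thus $O(\Lambda/\xi)$ blocks and, by (8) again, $O(\Lambda/W)$ sessions. Multiplying by the block length $O(\Lambda m)$ and the session cost $O(\Lambda Wm)$, respectively, proves the lemma. □

The next lemma closes the induction. Its main point is that the gauge error $\varepsilon_\ell$ grows only additively from one level to the next.

*Lemma 5:* (**Validity is preserved**). W.h.p., every leader has a landmark, and the forwarded rounds form a valid input to level $\ell+1$.

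*Proof.* *Scores.* By (10), every measured point satisfies
$$(z+k_t)\hat G(z)\le(z-\xi+u_t-\bar u)\,G(z-\xi)+6\xi\le\pi_t+6\Delta.\tag{11}$$
The target $z$ has $z^+\le z_t^*$, so $\hat G(z)\ge G(z_t^*)-\xi$. It also has $z+k_t\ge z_t^*+u_t-\bar u-3\Delta$. Its score is therefore at least $\pi_t-7\Delta$.

Hence the target survives, and every survivor scores at least $\pi_t-20\Delta\ge\pi_t-2W_{\ell+1}$. This gives the first part of (9) at level $\ell+1$. The second part follows from (10), since a child exceeds its parent by at most $\Delta_{\ell+1}$, and $\xi\le\Delta_{\ell+1}$.

*The leader has a landmark.* The leader $z_0$ scores at least $\pi_t-7\Delta\ge c/2$, so $\hat G(z_0)\ge c/8$. The line $\phi$ falls by $cW/64=4\Delta$ over $[z_0,z_0+W]$. If $\hat G(z_0+W)\ge\phi(z_0+W)$, the score of $z_0+W$ would be at least
$$(z_0+k_t+W)(\hat G(z_0)-4\Delta)\ge\pi_t-7\Delta+cW/8-16\Delta=\pi_t+9\Delta .$$
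This contradicts (11). So the leader has a landmark $(z_1,q)$.

The line falls by $ch/64=32\xi/c$ over $[z_1,z_1+h]$. The bisection invariant and (10) therefore give
$$G(z_1-\xi)\ge q,\qquad G\big((z_1+h)^+\big)\le q-16\xi/c .\tag{12}$$
Also $q\in[0,1]$ and $r_t\in[c/8,4]$, so $|s_t|\le4$.

*Property (G1).* By (7), the gauge sells with probability $G(y)$, where
$$y=z_1-2\xi+(D/d_t-1)r_t+\hat u_t-u_t.$$
If $D\le d_t$, then $y\le z_1-\xi$. So (12) gives $\mathbb Es_t\le0$.

*Property (G2).* Let $r=z_1-2\xi$, so that $c/8\le r\le r_t$. By (5),
$$z_1+h+\omega\le r+2\omega\le(1+1/\Lambda)r.$$
Using $\varepsilon_\ell/\Lambda\le16h/c$ and $h\ge5\xi$, we obtain
$$\begin{aligned}(z_1+h)^+-(z_1-3\xi)&=h+4\xi+(\varepsilon_\ell+4\xi)(z_1+h+\omega)\\&\le r\Big(\varepsilon_\ell+\frac{\varepsilon_\ell}{\Lambda}+8\xi+\frac{8(h+4\xi)}c\Big)\\&\le r\,(\varepsilon_\ell+32h/c)=r\varepsilon_{\ell+1}.\end{aligned}$$
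If $D\ge(1+\varepsilon_{\ell+1})d_t$, then $y\ge z_1-3\xi+r\varepsilon_{\ell+1}\ge(z_1+h)^+$. So (12) gives $\mathbb Es_t\ge(c/8)(16\xi/c)=2\xi$.

*Property (G3).* We have
$$r_tq\ge(z_0+k_t-2\xi)(\hat G(z_0)-5\Delta)\ge\pi_t-29\Delta\ge\pi_t-2W_{\ell+1}.$$
Since $p_tf_t=D(r_tq-s_t)$, (G3) follows. □

### D. Regret Upper Bound of Relay

*Lemma 6:* On a normalized instance with $N\le T$ rounds, the pricer of accuracy $\xi$ abstains on $\tilde O(H(\xi)/\xi)$ rounds in expectation. Its expected regret on the other rounds is $\tilde O(\xi N+H(\xi))$.

*Proof.* Lemma 1 covers the estimators. By Lemma 5 and induction, all levels have valid inputs. There are $\tilde O(1)$ buckets and levels, and Lemma 4 covers each of them.

A selling module receives gauges of level $L+1$. On $N'$ rounds, it runs at most $N'/m$ passed tests, $\ln(1/c)/\xi$ failed tests, and one unfinished test. By Lemma 2 and (5), its regret is at most
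$$(\xi+W_L)N'+\big(N'/m+O(1/\xi)\big)(\xi m+4)=\tilde O(\xi N'+\xi^{-2}).$$
Summing over the buckets proves the lemma. □

*Theorem 1:* (**Regret upper bound for Relay**). Under (A1)–(A3),
$$R(T)=\tilde O\big((nT)^{2/3}+n^3\big),$$
where the hidden factor is polynomial in $1/\sigma$ and $\ln(BT)$.

*Proof.* If $\xi_*>\xi_0$, then $(n^2/T)^{1/3}>\xi_0$. In that case $R(T)\le T\le(nT)^{2/3}/\xi_0$, as required. So assume $\xi_*\le\xi_0$, which implies $n\le T$.

First consider Algorithm 2 on a normalized instance. The first pricer has regret $\tilde O(\xi_*T+H(\xi_*))$. A later pricer of accuracy $\xi$ receives $\tilde O(H(\xi/2)/\xi)$ rounds in expectation. Conditionally on the earlier pricers, these rounds form a fixed normalized instance. By Lemma 6, its expected regret is $\tilde O(H(\xi_*))$. The last pricer abstains on $\tilde O(H(\xi_0))$ rounds in expectation, because $1/\xi_0=O(\Lambda)$.

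There are at most $\Lambda$ pricers, so the total regret is
$$\tilde O\big(\xi_*T+H(\xi_*)\big)=\tilde O\big((nT)^{2/3}+n^{11/6}T^{1/3}\big).$$
The last term is the geometric mean of $(nT)^{2/3}$ and $n^3$. This proves the bound for normalized instances.

Now consider a general instance. While $d_t\ge\bar D/2$, a check sells with probability at least $\sigma^2/2$, by (3). A given run of $\lceil10\Lambda/\sigma^2\rceil$ such checks has no sale with probability at most $T^{-5}$. So w.h.p. $\bar D$ is halved only when $d_t<\bar D/2$, and $d_t\le\bar D$ holds throughout.

Once $d_t<\sigma^2\bar D/4$, no check sells, and the phase ends within $\tilde O(\sqrt T)$ rounds. On the earlier rounds of the phase, $d_t/\bar D\in[c,1]$. Conditionally on the checks, those earlier rounds that are not checks form a fixed normalized instance, scaled by $\bar D\le1/\sigma$.

There are $O(\Lambda)$ phases. The checks cost at most $\sqrt T$ in total, and the rounds with $\bar D<1/T$ cost at most 1. Adding these contributions proves the theorem. □

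The dependence on $1/\sigma$ is polynomial. Running Relay with $\sigma=1/\ln T$ therefore gives the same bound for every fixed noise distribution of positive variance satisfying (A2), once $T$ is large enough.

## VII. Regret Lower Bounds

For one repeated query, model (1) says that the valuation curves of all buyers are proportional to one another. Fu et al. [1] also simulated a mixture of two discount curves and observed much larger regret. This motivates the *mixed-discount model*. In it, buyer $t$ draws a hidden type $\tau_t$ independently from a fixed distribution and has valuation $d_{\tau_t}(t)\in[0,1]$. Each curve $d_\tau$ is non-increasing, and the number of curves is unrestricted. Regret is again measured against the best price for each round's valuation distribution.

Part (a) below is the bound of Kleinberg and Leighton [2], included to verify our assumptions. Part (b) repeats that construction over epochs, as in [20], while keeping all valuations non-increasing.

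*Theorem 2:* (**Lower bounds**). Let $T\ge256$. For every mechanism, the following hold.

- (a) For $\sigma\le1/5$, some instance satisfying (A1)–(A3) with $d\equiv1$ has regret $\Omega(T^{2/3})$.
- (b) Some mixed-discount instance with one repeated query, and with $\operatorname{Var}(v_t)\ge1/25$ for all $t$, has regret $\Omega(T^{3/4})$.

*Proof.* Fix an integer $K\ge4$. Put $\gamma=1/(16K)$ and $P_i=(1+i/K)/2$ for $0\le i\le K$. Divide time into at most $K$ epochs, each of at most $K^3$ rounds.

For epoch $j\ge1$, draw $i_j$ independently and uniformly from $\{1,\dots,K\}$, and let $b_j=1/4-j\gamma\ge3/16$. Valuations in this epoch are i.i.d. on $\{0,P_0,\dots,P_K\}$, with
$$\Pr(v\ge P_i)=\frac{b_j+\gamma\,\mathbb 1\{i=i_j\}}{P_i}\in\Big[\frac3{16},\frac12\Big].$$
These numbers are non-increasing in $i$ because $\gamma\le b_j/(2K)$, so they define a distribution. Its variance is at least $\frac14\Pr(v=0)\Pr(v\ge\frac12)\ge\frac3{64}>\frac1{25}$.

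Consider an epoch of $N$ rounds, and condition on the earlier epochs. Let $N_i$ count the prices in $(P_{i-1},P_i]$. Let $\mathbb E_i$ refer to $i_j=i$, and let $\mathbb E_0$ refer to the distribution without the indicator term.

These two distributions give different feedback only in the rounds counted by $N_i$. Each such round has Kullback–Leibler divergence at most $(2\gamma)^2/(\frac3{16}\cdot\frac12)<44\gamma^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_iN_i\le\mathbb E_0N_i+N\sqrt{22\gamma^2\,\mathbb E_0N_i}.$$
Averaging over $i$ and using $N\le K^3$,
$$\frac1K\sum_i\mathbb E_iN_i\le\frac NK+N\sqrt{\frac{22\gamma^2N}K}\le0.55N.$$
When $i_j=i$, every price outside $(P_{i-1},P_i]$ loses at least $\gamma$ in expectation. The average total regret is thus at least $0.45\gamma T$, and some choice of the indices has at least this regret.

For (a), take $K=\lceil T^{1/3}\rceil$ and one epoch. Let $\mathbf x_t$ be the first coordinate vector, $\boldsymbol\theta^*=(\mathbb Ev)\mathbf x_t$, and $\delta_t=v_t-\mathbb Ev$.

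For (b), take $K=\lceil T^{1/4}\rceil$. Since $b_{j+1}+\gamma=b_j$, each epoch's distribution stochastically dominates the next. Let $\tau$ be uniform on $(0,1)$, and let $d_\tau(t)$ be the $\tau$-quantile of the distribution in round $t$. Every $d_\tau$ is non-increasing, so this is a mixed-discount instance. □

## VIII. Conclusion

Under (A1)–(A3), for fixed $n$, $B$ and $\sigma\le1/5$, the minimax regret of noisy query pricing with an unknown discount is $T^{2/3}$ up to logarithmic factors. This is the rate of the market without discounting. It relies on the discount being shared by all buyers, since an unrestricted mixture of curves forces $\Omega(T^{3/4})$.

The upper bound is not uniform as the noise variance tends to zero. It does not cover features or discounts that react to past prices, or discounts that can rise. The constants in Relay are large, and we have not evaluated it empirically. Theorem 2(b) uses many curves, and it leaves open the rate for a fixed number of them.
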